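# On the number of solutions of quasi-linear matrix equations with a weighted trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n\times n$ equation $AX+XB+f(X)C=D$ reduces to $X=M+f(X)N$ when its Sylvester part is invertible. We count its solutions for $f(X)=\operatorname{trace}(H\psi(X))$, with $M$ symmetric and $H,N$ positive semidefinite. For $\psi(X)=\exp(-X)$ the solution is unique if $H$ is a multiple of the identity. For every other $H$ we construct positive definite $M,N$ giving at least $1+n(n-1)/2$ solutions, with at least half that many attracting the fixed point iteration. If we count only the solutions that can be resolved when the exponential has relative accuracy $\varepsilon$, the worst case is of order $n\log(1/\varepsilon)$ for $e^{-20n}\le\varepsilon\le(\theta/n)^{80}$, where $\theta$ is the eigenvalue spread of $H$ divided by its trace. For real analytic $\psi$, the number of isolated solutions has a bound independent of $n$ and of the data if and only if $\psi$ or $-\psi$ is operator $k$-tone for some $k$.

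## 1. The problem

Porcelli and Simoncini [8] studied the quasi-linear equation
$$
AX+XB+f(X)C=D, \tag{1.1}
$$
where $f$ is real valued. We take all matrices real and of order $n$, and assume that $\mathcal S:X\mapsto AX+XB$ is invertible. With $M=\mathcal S^{-1}(D)$ and $N=-\mathcal S^{-1}(C)$, the equation becomes
$$
X=M+f(X)N. \tag{1.2}
$$
For fixed $A,B$, every pair $M,N$ arises from some $C,D$, so we work with (1.2).

In [8, section 4], $f$ is a linear functional applied to a matrix function, that is,
$$
f(X)=\operatorname{trace}(H\psi(X)). \tag{1.3}
$$
The analysis there is carried out for $H=I$. For $\psi(X)=\exp(-X)$ and positive semidefinite data, it uses the monotonicity of $f$ and gives a local convergence condition for the iteration
$$
X^{(i+1)}=M+f(X^{(i)})N. \tag{1.4}
$$
Monotonicity also makes the solution unique. In the cases solved in closed form in [8, section 3], uniqueness may fail, but the solutions come from the roots of a polynomial whose degree is independent of $n$. We ask how much of this survives when the trace is replaced by another positive functional, such as a diagonal entry or a weighted sum of diagonal entries.

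We first show that, for the exponential, neither uniqueness nor a bound linear in $n$ survives. For *every* $H\succeq0$ that is not a multiple of $I$, however close to $I$, there are $M,N\succ0$ with at least $1+n(n-1)/2$ solutions (Theorem 3.1). By contrast, a rational $\psi$ of degree $d$ allows at most $nd+1$ isolated solutions, as is seen by clearing denominators.

We then consider inexact evaluation of $f$, a difficulty raised in [8, section 6]. For the same weights $H$, the worst-case number of solutions that can be resolved at relative accuracy $\varepsilon$ is $n\log(1/\varepsilon)$ up to absolute constants. This holds for $e^{-20n}\le\varepsilon\le(\theta/n)^{80}$, with $\theta$ defined below (Corollary 4.3). Finally, allowing any symmetric $M$, we determine the real analytic functions $\psi$ for which the count is bounded independently of the dimension (Theorem 5.1).

The closest earlier results concern the function $t\mapsto f(M+tN)$. For $H=I$ and $N\succeq 0$, it is completely monotone in the exponential case by Stahl's theorem [10]. Heinävaara [6] showed more generally that it inherits the sign of any derivative of $\psi$. For other weights, monotonicity is known to fail: such inequalities characterize the trace [3, 9], and the size of the violations of various trace characterizations is studied in [1]. A failure of monotonicity can be rescaled into a failure of uniqueness, so nonuniqueness as such is implicit in [3, 9]. Our contribution is the count, for which we know of no earlier lower bound that grows with $n$.

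We use the following notation. The norm is the spectral norm, and $H\succeq0$ ($H\succ0$) means symmetric positive semidefinite (definite). A matrix is *nonscalar* if it is not a multiple of $I$. For nonscalar $H\succeq0$ we set
$$
\theta=\frac{\lambda_{\max}(H)-\lambda_{\min}(H)}{\operatorname{trace}(H)}\in(0,1].
$$
We also write
$$
X(t)=M+tN,\qquad g(t)=f(X(t)).
$$
The maps $t\mapsto X(t)$ and $X\mapsto f(X)$ are inverse bijections between the fixed points of $g$ and the solutions of (1.2). A solution $X(t)$ is *simple* if $g'(t)\ne1$, and *attracting* if $|g'(t)|<1$. Since $f(X^{(i+1)})=g(f(X^{(i)}))$, iteration (1.4) converges to an attracting solution from all nearby starting matrices.

## 2. The exponential case. Basic properties

In sections 2–4 we assume that $\psi(X)=\exp(-X)$, $0\ne H\succeq0$, $N\succeq0$, and $M$ is symmetric. Let
$$
w(t)=\operatorname{trace}(H)\,\|\exp(-X(t))\|.
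$$
The ordered eigenvalues of $X(t)$ are nondecreasing in $t$. Hence
$$
0<g(t)\le w(t),\qquad w\text{ is nonincreasing}. \tag{2.1}
$$

**Proposition 2.1.** *Equation (1.2) has at least one solution, and only finitely many. The solution is unique if $H$ is a multiple of $I$, or if $M$ and $N$ commute.*

*Proof.* By (2.1), the analytic function $g(t)-t$ is positive for $t\le0$ and negative for $t>w(0)$. This gives the first claim. In each of the two special cases $g$ is nonincreasing. ∎

The composition in the opposite order, $f(X)=\exp(-\operatorname{trace}(HX))$, also gives a nonincreasing $g$. It therefore has a unique solution for all $H,N\succeq0$.

**Remark 2.2.** A simultaneous orthogonal similarity of $H,M,N$ leaves $g$ and $w$ unchanged. For $\alpha>0$, each of the substitutions
$$
(H,N)\mapsto(\alpha H,\,N/\alpha),\qquad (M,N)\mapsto(M-(\ln\alpha)I,\,N/\alpha)
$$
produces functions with $\tilde g(\alpha t)=\alpha g(t)$ and $\tilde w(\alpha t)=\alpha w(t)$. The number of fixed points and the derivatives at them are preserved. We may thus normalize $\operatorname{trace}(H)=1$. By taking $\alpha$ small, we may also turn any example with symmetric $M$ into one with $M\succ0$.

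**Example 2.3.** Let
$$
H=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad X(t)=\begin{bmatrix}0&1\\1&99(t-0.75)\end{bmatrix}.
$$
The matrix $X(0.75)$ has the eigenvector $(1,1)^T$ with eigenvalue $1$, so $g(0.75)=2/e<0.75$. The matrix $X(0.85)$ has the eigenvector $(10,-1)^T$ with eigenvalue $-0.1$, so $g(0.85)>\frac{81}{101}e^{0.1}>0.85$. There is thus a fixed point in each of $(0,0.75)$, $(0.75,0.85)$ and $(0.85,\infty)$. Remark 2.2 with $\alpha=e^{-75}$ makes $M$ positive definite.

Our constructions use the standard perturbation expansion of the exponential; see, e.g., [7, section 10.2]. Its remainder stays small even when the unperturbed matrix has very large positive eigenvalues.

**Lemma 2.4.** *Let $Y,V$ be complex matrices with $(Y+Y^*)/2\succeq-\omega I$. Then*
$$
\|e^{-Y-V}-e^{-Y}\|\le\|V\|e^{\omega+\|V\|}. \tag{2.2}
$$
*If $Y=\operatorname{diag}(y_1,\dots,y_n)$, then*
$$
\operatorname{trace}(He^{-Y-V})=\sum_i h_{ii}e^{-y_i}-\sum_{i,j}h_{ij}v_{ij}\frac{e^{-y_i}-e^{-y_j}}{y_j-y_i}+\xi, \tag{2.3}
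$$
*where $|\xi|\le\frac12\operatorname{trace}(H)\|V\|^2e^{\omega+\|V\|}$. The quotient is read as $e^{-y_i}$ when $y_i=y_j$.*

*Proof.* We have $\|e^{-sY}\|\le e^{s\omega}$ for $s\ge0$. Iterating the identity
$$
e^{-s(Y+V)}=e^{-sY}-\int_0^s e^{-(s-\sigma)Y}Ve^{-\sigma(Y+V)}\,d\sigma
$$
expands $e^{-Y-V}$ in a series whose term of degree $j$ in $V$ has norm at most $e^\omega\|V\|^j/j!$. This gives (2.2). For diagonal $Y$, evaluate the term of degree one entrywise, and bound the remainder $R$ by $|\operatorname{trace}(HR)|\le\operatorname{trace}(H)\|R\|$. ∎

Thus the off-diagonal entries of $V$ act at first order only through the off-diagonal entries of $H$. The next lemma supplies such entries.

**Lemma 2.5.** *Let $H$ be symmetric and nonscalar, and let $\Delta=\lambda_{\max}(H)-\lambda_{\min}(H)$.*

*i) In some orthonormal basis, all off-diagonal entries of $H$ are nonzero.*

*ii) For each $1\le d<n$, there is an orthonormal basis in which all entries of the upper right $d\times(n-d)$ block of $H$ equal $\Delta/(2\sqrt{d(n-d)})$.*

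*Proof.* Take an orthonormal eigenbasis, with $a,b$ belonging to the largest and smallest eigenvalues. The orthonormal vectors $u=(a+b)/\sqrt2$ and $v=(a-b)/\sqrt2$ satisfy $u^THv=\Delta/2$.

i) For $i\ne j$, the analytic function $U\mapsto(U^THU)_{ij}$ is not identically zero on $SO(n)$, since $u$ and $\pm v$ can be taken as columns $i$ and $j$. As $SO(n)$ is connected, the product of these functions is not identically zero.

ii) Let $\mathcal U$ be spanned by $u$ and $d-1$ of the other $n-2$ eigenvectors. Let $\mathcal V$ be spanned by $v$ and the remaining ones. Then $x^THy=\frac\Delta2(x^Tu)(y^Tv)$ for $x\in\mathcal U$, $y\in\mathcal V$. Choose orthonormal bases of $\mathcal U$ and $\mathcal V$ in which all coordinates of $u$ equal $d^{-1/2}$ and all coordinates of $v$ equal $(n-d)^{-1/2}$. ∎

## 3. The exponential case. Quadratically many solutions

We build the data by adding one row and column at a time. When a matrix of order $k$ is bordered with a large diagonal entry $x$, formula (2.3) produces, up to negligible terms, a rational function of $x$ with $k$ poles. Its residues can be chosen freely, and we use them to split one solution into $k+1$. Creating zeros at successively smaller scales is a classical device, familiar from the study of limit cycles [2].

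**Theorem 3.1.** *Let $H\succeq0$ be nonscalar of order $n$, let $f(X)=\operatorname{trace}(H\exp(-X))$, and let $K_n=1+n(n-1)/2$. There exist $M\succ0$ and $N\succ0$ such that (1.2) has at least $K_n$ simple positive definite solutions, of which at least $\lceil K_n/2\rceil$ are attracting.*

*Proof.* By Lemma 2.5(i), assume that all off-diagonal entries of $H$ are nonzero. Then $h_{11}>0$, since $H\succeq0$. Let $H_k$ be the leading principal submatrix of order $k$. For $m>k$, let $h^{(k,m)}\in\mathbb R^k$ consist of the first $k$ entries of column $m$.

We prove by induction on $k\le n$ that there are a symmetric $M_k$ and a diagonal $N_k\succ0$ such that
$$
g_k(t)=\operatorname{trace}\big(H_k\exp(-M_k-tN_k)\big)
$$
has fixed points $\tau_1<\dots<\tau_{K_k}$ with the following properties.

(a) $|g_k'(\tau_i)|<1$ if $K_k-i$ is even, and $g_k'(\tau_i)>1$ if $K_k-i$ is odd.

(b) $M_k+\tau_1N_k$ has distinct eigenvalues, and none of its eigenvectors is orthogonal to any $h^{(k,m)}$, $k<m\le n$.

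For $k=1$ take $M_1=-1/2$, $N_1=1/(2h_{11})$ and $\tau_1=h_{11}$. Then $g_1(\tau_1)=\tau_1$ and $g_1'(\tau_1)=-1/2$. Property (b) holds because $h_{1m}\ne0$.

*The bordered matrix.* Assume the claim for some $k<n$. Put $\tau=\tau_1$ and $\gamma=g_k'(\tau)-1\ne0$, and write
$$
M_k+\tau N_k=Q\operatorname{diag}(\mu_1,\dots,\mu_k)Q^T,\qquad Q^Th^{(k,k+1)}=(\eta_1,\dots,\eta_k)^T,
$$
with $Q$ orthogonal. By (b), the $\mu_j$ are distinct and the $\eta_j$ are nonzero. These quantities stay fixed, and all limits below refer to a parameter $L\to\infty$.

Define $\beta,c_1,\dots,c_k$ by the partial fraction expansion
$$
r(x):=\gamma\,\frac{\prod_{l=0}^k(x-L-l)}{\prod_{j=1}^k(x-\mu_j)}=\gamma(x-\beta)+\sum_{j=1}^k\frac{c_j}{x-\mu_j}. \tag{3.1}
$$
Then $\beta=(k+1)L+O(1)$ and $c_j=O(L^{k+1})$. Set
$$
\delta=e^{-L/2},\qquad x(t)=\beta+\frac{t-\tau}{\delta},\qquad b_j=-\frac{\delta c_je^{\mu_j}}{2\eta_j},
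$$
and, with $b=(b_1,\dots,b_k)^T$, define
$$
M_{k+1}+tN_{k+1}=\begin{bmatrix}M_k+tN_k&Qb\\ b^TQ^T&x(t)\end{bmatrix}. \tag{3.2}
$$
In particular $N_{k+1}=\operatorname{diag}(N_k,1/\delta)\succ0$.

*The new fixed points.* For complex $z$ with $|z|\le k+1$, let $t=t(z)=\tau+\delta(L+z-\beta)$, so that $x=x(t)=L+z$. After a similarity by $\operatorname{diag}(Q,1)$, the matrix (3.2) equals $Y+V$, where
$$
Y=\operatorname{diag}(\mu_1,\dots,\mu_k,x),\qquad V=\begin{bmatrix}(t-\tau)Q^TN_kQ&b\\ b^T&0\end{bmatrix}, \tag{3.3}
$$
and $\|V\|=O(\delta L^{k+1})$. Apply (2.3), with $\omega$ independent of $L$. The terms with indices at most $k$ form the first order Taylor polynomial of $g_k$ at $\tau$. Since $|e^{-x}|=O(\delta^2)$, we get, uniformly in $z$,
$$
g_{k+1}(t)=\tau+g_k'(\tau)(t-\tau)-2\sum_{j=1}^k\frac{\eta_jb_je^{-\mu_j}}{x-\mu_j}+O(\delta^2L^{2k+2}).
$$
Using $t-\tau=\delta(x-\beta)$, the definition of $b_j$, and (3.1), this becomes
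$$
g_{k+1}(t)-t=\delta\,r(L+z)+O(\delta^2L^{2k+2}).
$$
Let $p(z)=\prod_{l=0}^k(z-l)$. As $\delta L^{3k+2}\to0$, the holomorphic functions
$$
F_L(z)=\frac{L^k}{\delta}\big(g_{k+1}(t(z))-t(z)\big)
$$
converge to $\gamma p(z)$ uniformly on $|z|\le k+1$. Their derivatives therefore converge uniformly on $|z|\le k+\frac12$.

The function $F_L$ is real on the real axis, and $p$ changes sign at $0,\dots,k$. Hence for large $L$ there are real zeros $z_l\to l$ of $F_L$, and
$$
L^k\big(g_{k+1}'(t(z_l))-1\big)=F_L'(z_l)\to\gamma p'(l),\qquad l=0,\dots,k.
$$
So $t(z_0)<\dots<t(z_k)$ are fixed points of $g_{k+1}$, all tending to $\tau$. At $t(z_l)$, the number $g_{k+1}'-1$ tends to zero and has the sign of $(-1)^{k-l}\gamma$. These points thus alternate between the two types in (a), and the last has the same type as $\tau$.

*The other fixed points.* For $i\ge2$, fix a closed complex disc centered at $\tau_i$ and contained in $\operatorname{Re}t>\tau$. On this disc $\operatorname{Re}x(t)\ge\beta\to\infty$, while $\|b\|\to0$. Apply (2.2) with $Y$ the block diagonal part of (3.2); again $\omega$ is independent of $L$. It follows that $g_{k+1}\to g_k$ uniformly on the disc.

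Since $\tau_i$ is simple, $g_{k+1}$ has a real fixed point tending to $\tau_i$, with derivative tending to $g_k'(\tau_i)$. For large $L$ we have obtained $(k+1)+(K_k-1)=K_{k+1}$ fixed points satisfying (a).

*Property (b).* At the smallest of these points, $t(z_0)$, the matrices in (3.3) are real symmetric. The gaps between the diagonal entries of $Y$ are bounded away from zero, and $\|V\|\to0$. Thus (3.2) has distinct eigenvalues for large $L$, and its unit eigenvectors converge, up to sign, to the columns of $\operatorname{diag}(Q,1)$. For $m>k+1$, their inner products with $h^{(k+1,m)}$ converge to the entries of $Q^Th^{(k,m)}$ and to $h_{k+1,m}$. All these limits are nonzero. Fixing $L$ large enough completes the induction.

For $k=n$, use Remark 2.2 to make $M\succ0$. The fixed points are positive by (2.1), so the solutions are positive definite. ∎

**Remark 3.2.** The theorem applies to $f(X)=v^T\exp(-X)v$, and to $H=I+\alpha vv^T$ with arbitrarily small $\alpha>0$, for any $v\ne0$ and $n\ge2$. Since the solutions are simple, the conclusion holds on an open set of symmetric pairs $(M,N)$. Together with Proposition 2.1, it shows that a weight $H\succeq0$ gives uniqueness for all $M,N\succ0$ exactly when it is a multiple of $I$.

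## 4. Considerations on finite accuracy

Some of the solutions just constructed are extremely close together. We now count those that remain visible when the exponential is only known approximately. Define the scaled residual
$$
\rho(t)=\frac{g(t)-t}{w(t)}.
$$
An error of norm less than $\varepsilon\|\exp(-X(t))\|$ in the exponential changes $g(t)$ by less than $\varepsilon w(t)$. It cannot change the sign of $g(t)-t$ if $|\rho(t)|\ge\varepsilon$. If $|\rho(t)|<\varepsilon$, an error that is a multiple of $I$ can produce either sign.

We say that the equation has $K$ *solutions resolved at accuracy $\varepsilon$* if there are points $t_0<\dots<t_K$ at which $\rho$ alternates in sign and $|\rho|\ge\varepsilon$. Let $Z(H,\varepsilon)$ be the supremum of such $K$ over all $M,N\succeq0$. By Remark 2.2, allowing all symmetric $M$ gives the same value.

**Theorem 4.1.** *For $0\ne H\succeq0$ of order $n$ and $0<\varepsilon<1$,*
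$$
Z(H,\varepsilon)\le n\lceil2\log_2(1/\varepsilon)\rceil+3.
$$

*Proof.* Let $p_d(x)=\sum_{j=0}^dx^j/j!$. We use the bound of Cody, Meinardus and Varga [4],
$$
0\le\frac1{p_d(x)}-e^{-x}\le2^{-d},\qquad x\ge0. \tag{4.1}
$$
It holds because, for $m>d$, the coefficient of $x^m/m!$ in $e^xp_d(x)$ is $\sum_{j\le d}\binom mj\ge2^d$, so that $e^xp_d(x)\ge2^d(e^x-p_d(x))$.

Let $t_0<\dots<t_K$ be as in the definition, with $K\ge4$. Discarding at most the first and last points leaves $t_a<\dots<t_b$ with $\rho(t_a)<0<\rho(t_b)$ and $b-a\ge K-2$. By (2.1),
$$
w(t_b)\ge g(t_b)>t_b>t_a-g(t_a)\ge\varepsilon w(t_a).
$$
Therefore
$$
|g(t_i)-t_i|\ge\varepsilon w(t_b)>\varepsilon^2w(t_a),\qquad a\le i\le b. \tag{4.2}
$$

Take $d=\lceil2\log_2(1/\varepsilon)\rceil$, $\mu=\lambda_{\min}(X(t_a))$ and $P(t)=p_d(X(t)-\mu I)$. For $t\ge t_a$ we have $X(t)-\mu I\succeq0$, so $P(t)\succ0$. By (4.1), the function $\hat g(t)=e^{-\mu}\operatorname{trace}(HP(t)^{-1})$ satisfies
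$$
|\hat g(t)-g(t)|\le2^{-d}w(t_a)\le\varepsilon^2w(t_a),\qquad t\ge t_a.
$$
By (4.2), $(\hat g(t)-t)\det P(t)$ alternates strictly in sign at $t_a,\dots,t_b$. It is a polynomial of degree at most $nd+1$, so $K-2\le nd+1$. ∎

For the lower bound we replace the induction of section 3 by a single perturbation of a diagonal matrix. We hold $q+1$ diagonal entries fixed and let the others move at widely separated speeds. Each moving entry produces $q$ sign changes, of a size that is only exponentially small in $q$.

**Theorem 4.2.** *Let $H\succeq0$ be nonscalar of order $n$, and let $q$ be an even integer with $\ln(n/\theta)\le q\le n-2$. Then*
$$
Z(H,e^{-40q})\ge q(n-1-q).
$$

*Proof.* Note that $q\ge2$ and $n\le e^q$. Normalize $\operatorname{trace}(H)=1$ and let $m=n-1-q$. By Lemma 2.5(ii), assume that all entries of the upper right $(q+1)\times m$ block of $H$ equal
$$
\eta=\frac{\theta}{2\sqrt{(q+1)m}}\ge\frac\theta n\ge e^{-q}.
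$$

*A rational function.* Put $L=49q$ and
$$
r(x)=\frac{\prod_{l=0}^{q-1}(x-L-l)}{\prod_{j=0}^q(x-j)}=\sum_{j=0}^q\frac{c_j}{x-j}.
$$
Then $r(L)=r(\infty)=0$. Since $|c_j|\le(50q)^q/(j!(q-j)!)$ and $q!\ge(q/e)^q$,
$$
\sum_{j=0}^q|c_j|e^j\le\frac{(100eq)^q}{q!}\le(100e^2)^q\le e^{7q}. \tag{4.3}
$$
At $y_l=L+l+\frac12$, $0\le l<q$, the sign of $r$ is $(-1)^{l+1}$, because $q$ is even. The numerator there has modulus at least $2^{-q}(l+1)!(q-1-l)!\ge4^{-q}q!$. Thus
$$
|r(y_l)|\ge\frac{q!}{4^q(50q)^{q+1}}\ge\frac{(200e)^{-q}}{50q}\ge e^{-9q}. \tag{4.4}
$$

*Separation of speeds.* For $R>2q$, $1\le i\le m$ and $0\le l<q$, let
$$
x_i(s)=L+s/R^i,\qquad s_{i,l}=R^i(l+\tfrac12).
$$
The points $s_{i,l}$ increase in lexicographic order, and $x_i(s_{i,l})=y_l$. As $R\to\infty$, the value $x_{i'}(s_{i,l})$ tends to $\infty$ for $i'<i$ and to $L$ for $i'>i$. By (4.4) we can fix $R$ so large that
$$
(-1)^{l+1}\sum_{i'=1}^m r\big(x_{i'}(s_{i,l})\big)\ge\tfrac56e^{-9q}\qquad\text{for all }i,l. \tag{4.5}
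$$

*The matrices.* Let $\delta=e^{-28q}$ and $b_j=-\delta c_je^j/(2\eta)$ for $0\le j\le q$. With $\mathbf 1\in\mathbb R^m$ the vector of ones, set
$$
Y(s)=\operatorname{diag}\big(0,1,\dots,q,x_1(s),\dots,x_m(s)\big),\qquad V=\begin{bmatrix}0&b\mathbf 1^T\\ \mathbf 1b^T&0\end{bmatrix}.
$$
By (4.3), $\|V\|=\sqrt m\,\|b\|\le\delta e^{9q}=e^{-19q}$. Let $\tau=\sum_{j=0}^qh_{j+1,j+1}e^{-j}$. For $s\ge0$, formula (2.3) with $\omega=0$ gives
$$
\operatorname{trace}(He^{-Y(s)-V})=\tau+\delta\sum_{i=1}^m r(x_i)+\sum_{i=1}^m e^{-x_i}\Big(h_{q+1+i,\,q+1+i}-\delta\sum_{j=0}^q\frac{c_je^j}{x_i-j}\Big)+\xi,
$$
with $|\xi|\le\|V\|^2\le e^{-38q}$. The sum containing $e^{-x_i}$ has modulus at most $e^{-L}(1+m\delta e^{7q})\le2e^{-49q}$. As $q\ge2$, this sum and $\xi$ together contribute at most $\frac13e^{-37q}$. Hence (4.5) yields
$$
(-1)^{l+1}\big(\operatorname{trace}(He^{-Y(s_{i,l})-V})-\tau\big)\ge\tfrac12e^{-37q}.
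$$

Choose $\zeta>0$ with $\zeta s_{i,l}\le\frac16e^{-37q}$ for all $i,l$, and define
$$
M+tN=Y\big((t-\tau)/\zeta\big)+V.
$$
Then $M$ is symmetric and $N\succeq0$. At $t_{i,l}=\tau+\zeta s_{i,l}$ we have $w\le e^{\|V\|}\le2$, and therefore
$$
(-1)^{l+1}\rho(t_{i,l})\ge\tfrac16e^{-37q}>e^{-40q}.
$$
Since $q$ is even, the signs alternate along all $mq$ points, and the last is positive. By (2.1), $\rho(t)\to-\infty$ as $t\to\infty$, which supplies one more point. So $mq$ solutions are resolved. ∎

The final inequalities are strict, so $N$ can also be made positive definite by a small perturbation. The two theorems match up to constants, which we have not tried to optimize.

**Corollary 4.3.** *Let $H\succeq0$ be nonscalar of order $n$. If $e^{-20n}\le\varepsilon\le(\theta/n)^{80}$, then*
$$
\frac{n}{240}\ln\frac1\varepsilon\le Z(H,\varepsilon)\le3n\ln\frac1\varepsilon.
$$

*Proof.* Put $\sigma=\frac1{40}\ln(1/\varepsilon)$, so that $2\ln(n/\theta)\le\sigma\le n/2$. Since $n\ge2$, this forces $n\ge9$ and $\sigma\ge4$. The upper bound now follows from Theorem 4.1.

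For the lower bound, let $q$ be the largest even integer not exceeding $\sigma$. Then $q\ge\sigma/2\ge\ln(n/\theta)$, $n-1-q\ge n/3$ and $\varepsilon\le e^{-40q}$. Theorem 4.2 gives $Z(H,\varepsilon)\ge\sigma n/6$. ∎

For example, for $H$ of rank one and large $n$, resolving a number of solutions of order $n^2$ requires a number of correct digits of order $n$. For suitable data, that many digits suffice.

## 5. The case of general $\psi$

Let $\psi$ now be real analytic on an open interval $J$. By a solution of (1.2)–(1.3) we mean a symmetric solution with spectrum in $J$. Let $\nu(\psi)$ be the supremum of the number of isolated solutions over all orders $n$, all $H,N\succeq0$ and all symmetric $M$. The shift in Remark 2.2 is special to the exponential, so in this section we make no claim that $M$ can be chosen definite.

The count is governed by the operator $k$-tone functions of Franz, Hiai and Ricard [5]. By [5, Propositions 1.6 and 2.6], $\psi$ is operator $k$-tone on $J$ if and only if
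$$
\frac{d^k}{ds^k}\psi(Y+sN)\Big|_{s=0}\succeq0 \tag{5.1}
$$
for all Hermitian $Y$ with spectrum in $J$ and all positive semidefinite $N$, of every order. Real matrices suffice, by the real representation of a complex matrix. The cases $k=1,2$ are operator monotonicity and operator convexity.

Let $\kappa(\psi)$ be the least $k\ge1$ for which $\psi$ or $-\psi$ is operator $k$-tone, with $\kappa(\psi)=\infty$ if there is none.

**Theorem 5.1.** *Let $\psi$ be real analytic on $J$. If $2\le\kappa(\psi)\le\infty$, then $\nu(\psi)=\kappa(\psi)$. If $\kappa(\psi)=1$, then $\nu(\psi)\le3$. In particular, $\nu(\psi)$ is finite if and only if $\kappa(\psi)$ is finite.*

*Proof. Upper bounds.* Suppose that $\psi$ or $-\psi$ satisfies (5.1) for some $k\ge2$. The domain of $g$ is an interval, on which the analytic function $g^{(k)}$ does not change sign. If $g^{(k)}\equiv0$, then $g(t)-t$ is a polynomial of degree less than $k$. Otherwise the $(k-1)$st derivative of $g(t)-t$ is strictly monotone, and Rolle's theorem applies. In both cases there are at most $k$ isolated zeros.

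An operator monotone function satisfies (5.1) for $k=3$. To see this, restrict it to a bounded subinterval and map that interval affinely onto $(-1,1)$. By Löwner's theorem [5, Theorem 1.7], the function is then a constant plus a positive mixture of the functions $x/(1-\lambda x)$, $|\lambda|\le1$. For these, the third derivative in (5.1) is $6\lambda^2R(NR)^3\succeq0$, where $R=(I-\lambda Y)^{-1}\succ0$. This settles the case $\kappa(\psi)=1$.

*Lower bound.* Fix an integer $k$ with $2\le k\le\kappa(\psi)$. We construct $k$ isolated solutions. Let $\mathcal G$ be the set of functions, defined near $s=0$, of the form
$$
u(s)=\operatorname{trace}\big(H(\psi(Y+sN)-\psi(Y))\big),
$$
with $H,N\succeq0$ and $Y$ symmetric with spectrum in $J$, of any order. Block diagonal sums show that $\mathcal G$ is a convex cone. It is also invariant under $u(s)\mapsto u(\lambda s)$ for $\lambda>0$.

We claim that the vectors $(u'(0),\dots,u^{(k-1)}(0))$, $u\in\mathcal G$, fill $\mathbb R^{k-1}$. Otherwise the convex cone that they form lies in a half-space. There are then $\alpha_1,\dots,\alpha_{k-1}$, not all zero, with $\sum_j\alpha_ju^{(j)}(0)\ge0$ on $\mathcal G$. Let $j$ be the largest index with $\alpha_j\ne0$. Replacing $u(s)$ by $u(\lambda s)$ and letting $\lambda\to\infty$ gives $\alpha_ju^{(j)}(0)\ge0$ on $\mathcal G$. Taking $H=vv^T$ with $v$ arbitrary shows that $\psi$ or $-\psi$ is operator $j$-tone. This contradicts $j<\kappa(\psi)$.

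Hence $\mathcal G$ contains functions
$$
u_j^\pm(s)=\pm s^j+O(s^k),\qquad 1\le j<k.
$$
A polynomial of degree at most $k-1$ is, up to sign, operator $(k-1)$-tone. So $\psi$ is not such a polynomial, and $\psi^{(k)}(y)\ne0$ for some $y\in J$. Add to $\psi(y+\lambda s)-\psi(y)$ a nonnegative combination of the $u_j^\pm$, with coefficients $O(\lambda^{k-1})$, to obtain
$$
u_0(s)=s+\gamma s^k+O(s^{k+1})\in\mathcal G,\qquad \gamma=\frac{\lambda^k\psi^{(k)}(y)}{k!}+O(\lambda^{k-1}).
$$
Fix $\lambda$ so large that $\gamma\ne0$. Write
$$
p(z)=\gamma\prod_{l=0}^{k-1}(z-l)=\gamma z^k+\sum_{j=1}^{k-1}\gamma_jz^j.
$$
For $\delta>0$ let $v_\delta=u_0+\sum_j|\gamma_j|\delta^{k-j}u_j^\pm\in\mathcal G$, choosing in each term the sign of $\gamma_j$. For every fixed real $z$,
$$
\delta^{-k}\big(v_\delta(\delta z)-\delta z\big)\to p(z)\qquad\text{as }\delta\to0.
$$
Evaluating at $z=-\frac12,\frac12,\dots,k-\frac12$ shows that, for small $\delta$, the analytic function $v_\delta(s)-s$ has at least $k$ isolated zeros.

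Let $H,Y,N$ represent $v_\delta$, and set $\tau=\operatorname{trace}(H\psi(Y))$ and $M=Y-\tau N$. Then $g(\tau+s)-(\tau+s)=v_\delta(s)-s$, which gives the required solutions. ∎

**Example 5.2.** Consider powers on $J=(0,\infty)$. An operator $k$-tone function is a polynomial of degree at most $k-2$ plus $(x-1)^{k-1}$ times an operator monotone function [5, formula (0.2)]. The latter is $O(1/x)$ at zero and $O(x)$ at infinity, by its integral representation [5, Theorem 1.9]. An operator $k$-tone function is therefore $O(1/x)$ at zero and $O(x^k)$ at infinity.

For an integer $p\ge2$, the $p$th derivative of $(Y+sN)^p$ is $p!N^p\succeq0$. Hence $\kappa(x^p)=p$, and $\operatorname{trace}(HX^p)$ gives exactly $p$ isolated positive definite solutions in the worst case.

Negative powers have a threshold. For $0<p\le1$, the function $-x^{-p}$ is operator monotone, so $g$ is nonincreasing and there is at most one positive definite solution. For every $p>1$, the growth of $x^{-p}$ at zero gives $\nu(x^{-p})=\infty$.

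## 6. Conclusions

For the exponential, uniqueness in the setting of [8] depends on using the trace itself. Every nonscalar positive semidefinite weight admits positive definite data with quadratically many attracting solutions. The worst-case number of solutions resolved at accuracy $\varepsilon$ is determined up to constants in the range of Corollary 4.3. For real analytic $\psi$ and unrestricted symmetric $M$, a bound independent of the dimension exists exactly when $\psi$ or $-\psi$ is operator $k$-tone for some $k$.

Two questions remain open. We have not proved an $O(n^2)$ upper bound in the exponential case when no accuracy threshold is imposed. Also, our constructions use very ill-conditioned $N$, and we do not know the worst-case count when its condition number is bounded.
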